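# Sharp partition bounds for the continuous formulations of Cheeger cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple inverse power method of Shao and Yang rests on a new continuous formulation of Cheeger cut, and they asked how it differs from the classical 1-Laplacian formulation. We locate the difference in the higher min-max values. Suppose that the $(k+1)$-st min-max value of the new formulation is below $\varepsilon\le 1/2$ on a connected weighted graph with $n$ vertices. We prove that the whole graph then splits into parts of $O((n/k)^2)$ vertices after an $O(\varepsilon\sqrt{\log(1/\varepsilon)})$ fraction of the edge weight is removed. The exponent 2 may be replaced by any fixed number above 1. A converse with an additive error holds on regular graphs, and the factor $\sqrt{\log(1/\varepsilon)}$ is optimal. Small min-max values of the classical formulation yield disjoint small sets of low conductance, but no such partition. The same argument converts any local iteration that starts from independent random data, outputs unbiased signs, and cuts an expected $\varepsilon$ fraction of the edge weight into a partition into local clusters of cost $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. This closes the gap between the upper and lower bounds of Peretz and Kraizberg.

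## 1. Introduction

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ vertices and positive edge weights. Write $d_i$ for the degree of $i$, $\operatorname{vol}(S)=\sum_{i\in S}d_i$, $e=\operatorname{vol}(V)$, and $\operatorname{cut}(S)$ for the weight of the edges leaving $S$. The Cheeger cut problem is
$$h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{\operatorname{cut}(S)}{\min\{\operatorname{vol}(S),\operatorname{vol}(S^c)\}}.$$
Its classical continuous formulation, which underlies the 1-Laplacian and the inverse power method [3, 6], is
$$h(G)=\min_{x\text{ nonconstant}}\frac{I(x)}{N(x)},\qquad I(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i-x_j|,\quad N(x)=\min_{t\in\mathbb R}\sum_id_i|x_i-t|. \tag{1.1}$$
Shao and Yang [20] found a second one, which we call the *simple formulation*:
$$h(G)=\min_{x\text{ nonconstant}}B(x),\qquad B(x)=\frac{e\|x\|_\infty-I^+(x)}{N(x)},\quad I^+(x)=\sum_{\{i,j\}\in E}w_{ij}|x_i+x_j|. \tag{1.2}$$
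It leads to their simple inverse power (SIP) method, whose steps have closed form. They left two questions open: how the two formulations differ, and what approximation guarantee such a simple iteration can have.

The two minima agree, so we compare the higher min-max values, which are the nonlinear analogues of eigenvalues [3, 21]. For a compact set $A=-A$ not containing $0$, the genus $\gamma(A)$ is the least $k$ for which there is an odd continuous map $A\to\mathbb R^k\setminus\{0\}$. Put
$$\lambda_k=\inf_{\gamma(A)\ge k}\ \max_{x\in A}\frac{I(x)}{\sum_id_i|x_i|},\qquad \beta_k=\inf_{\gamma(A)\ge k}\ \max_{x\in A}B(x),$$
where the second infimum is over sets of nonconstant vectors. Then $\lambda_2=\beta_1=h(G)$.

Call $\operatorname{cut}(S)/\operatorname{vol}(S)$ the *conductance* of $S$. If there are $k$ disjoint sets of conductance at most $\varepsilon$, then $\lambda_k\le\varepsilon$ [4], and the converse holds on forests [15]. On general graphs one can pass through the linear Laplacian, at a price. Its higher-order Cheeger inequalities [12, 13] lose a square root and a factor growing with $k$. When $k$ is a power of $n$, the theorem of Arora, Barak and Steurer [1] produces a small set without the second loss. From $\beta_k<\varepsilon$ it gives one small set of conductance $O(\sqrt\varepsilon)$.

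Our first result removes the square root and covers every vertex. Let $\Phi(s)$ be the least fraction of the edge weight cut by a partition of $V$ into parts of at most $s$ vertices, and put
$$\Lambda(\varepsilon)=\varepsilon\sqrt{\log(1/\varepsilon)},\qquad\Lambda(0)=0.$$
We prove, for every $0<\eta<1$, that
$$\beta_{k+1}<\varepsilon\le\tfrac12\quad\Longrightarrow\quad\Phi\big((54n/k)^{1/(1-\eta)}\big)\le\frac C\eta\,\Lambda(\varepsilon). \tag{1.3}$$
Conversely, on a regular graph, $\beta_k\le4\Phi(s)+4ks/n$ whenever $ks\le n/2$ (Theorem 3.4). For fixed $\eta$, the bound (1.3) has content once $k>54n^\eta$, and its constant depends on neither $k$ nor $n$. The function $\Lambda$ cannot be improved, even when $k=n^{0.99}$ and parts of size $o(n)$ are allowed (Theorem 4.3).

For $\lambda_k$ we obtain disjoint small sets with the same conductance bound (Theorem 3.5), but no partition need exist (Example 3.6). Thus the higher values of (1.1) can be made small by one portion of the graph, while those of (1.2) are small only if the entire graph decomposes.

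Our second result concerns what simple iterations can achieve. Suppose that each vertex draws independent random data, communicates with its neighbors for $T$ rounds, and outputs an unbiased sign. Let $\varepsilon_T$ be the infimum, over all such rules on $G$, of the expected fraction of edge weight cut. Let $\Phi_T$ be the least fraction cut by a partition into sets that each lie in a ball of radius $T$. We prove (Theorem 3.8) that
$$2\varepsilon_T\le\Phi_T\le C\Lambda(\varepsilon_T). \tag{1.4}$$
Hutchcroft, Rospuskova and Tamuz [9] obtained the upper bound $O(\sqrt{\varepsilon_T})$. Peretz and Kraizberg [17] improved it to $O(\varepsilon_T\log(1/\varepsilon_T))$ and built graphs with $\Phi_T\ge c\Lambda(\varepsilon_T)$. They suggested that their upper bound might be sharp for general information structures. Our theorem applies in that generality and shows that their lower bound is the correct order. A version for Lipschitz iterations is given in Theorem 3.9. SIP as implemented in [20] uses a spectral start and a global sort, so it belongs to neither class, and we claim no approximation ratio for it.

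Both results come from one construction. A set of large genus, or the output of a randomized iteration, is represented as the endpoint of a Brownian martingale. Each vertex is damped according to its own quadratic variation, and the damped diffusion coefficients are rounded to a partition.

Section 2 develops the martingale estimates. Section 3 proves the partition bounds, Section 4 constructs the extremal graphs, and Section 5 concludes. We write $\|x\|_{p,\nu}^p=\sum_i\nu_i|x_i|^p$, and $|\cdot|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants, $k$ is a positive integer, $s\ge1$ is real, and $0<\varepsilon\le1/2$ throughout.

## 2. Martingale representations

For $x\in[-1,1]^V$, the number $2-|x_i+x_j|$ is at least $|x_i-x_j|$ and at least $(1-|x_i|)+(1-|x_j|)$. Summing over the edges gives
$$e-I^+(x)\ \ge\ \max\Big\{I(x),\ \tfrac12\sum_id_i(1-x_i^2)\Big\}. \tag{2.1}$$
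In particular $\lambda_k\le\beta_k$. The triangle inequality also gives
$$N(x)\ge\tfrac12\|x\|_{1,d}\qquad\text{if }\textstyle\sum_id_ix_i=0. \tag{2.2}$$

We use the following standard properties of the genus [14, 22]. It is subadditive, it does not decrease under odd continuous maps avoiding $0$, and it drops by at most $j$ on intersection with a subspace of codimension $j$. For $k<p$, the $k$-skeleton of $[-1,1]^p$ consists of the points with at most $k$ coordinates different from $\pm1$. It is $(k-1)$-connected, so its genus is at least $k+1$.

The first lemma is the usual Morse-theoretic argument for partially convex functions; compare [23].

**Lemma 2.1.** *Let $F$ be a smooth even function on a Euclidean space, tending to $+\infty$ at infinity. Suppose that its Hessian has at most $k-1$ nonpositive eigenvalues at every point. Then $\gamma(\{F\le t\})\le k$ for all $t<F(0)$.*

*Proof.* After increasing $t$ slightly, assume that it is a regular value. The quotient $\mathcal K=\{F\le t\}/\pm$ is a compact manifold with boundary. A $C^2$-small perturbation supported in its interior turns $F$ into a Morse function whose critical points have index at most $k-1$. Hence $\mathcal K$ has the homotopy type of a complex of dimension at most $k-1$ [16]. By cellular approximation, the double cover of $\mathcal K$ is classified by a map into $\mathbb{RP}^{k-1}$. This map lifts to an odd map $\{F\le t\}\to S^{k-1}$. ∎

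The next lemma uses a martingale control problem. Related problems arise in the study of curvature flows [11].

**Lemma 2.2 (from genus to a martingale).** *Let $A$ lie in a Euclidean space $\mathcal H$, with $\gamma(A)>k$. Let $W$ be a $k$-dimensional Brownian motion and let $\delta>0$. There are a stopping time $\tau$, predictable linear maps $O_t:\mathbb R^k\to\mathcal H$ that are isometries for $t\le\tau$ and zero afterwards, and a random point $X\in A$, such that $M=\int_0^\infty O_t\,dW_t$ satisfies*
$$\mathbb E\|M-X\|^2\le\delta^2,\qquad k\,\mathbb E\tau=\mathbb E\|M\|^2<\infty.$$

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^k$. Define
$$\phi_0(x)=\operatorname{dist}(x,A)^2,\qquad\phi_{l+1}(x)=\inf_{t\ge0,\ O}\mathbb E\,\phi_l(x+\sqrt t\,Og),$$
where $O$ ranges over linear isometries. By induction, each $\phi_l$ is even and $\sqrt{\phi_l}$ is 1-Lipschitz. The sequence decreases to a continuous even function $\phi\ge0$ that vanishes on $A$, has at most quadratic growth, and satisfies
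$$\phi(x)\le\mathbb E\,\phi(x+\sqrt t\,Og)\qquad\text{for all }x,t,O. \tag{2.3}$$

Suppose that $\phi(0)>0$. Convolve $\phi$ with an even mollifier of small support. The result still satisfies (2.3). Letting $t\to0$ shows that its Hessian has nonnegative trace on every $k$-plane. Add a small positive multiple of $\|x\|^2$. The resulting function $F$ satisfies the hypotheses of Lemma 2.1 and has $\max_AF<F(0)$. This gives $\gamma(A)\le k$, a contradiction.

Therefore $\phi_l(0)<\delta^2/2$ for some $l\ge1$. Each infimum can be restricted to a countable dense set of pairs $(t,O)$, so a pair within $\delta^2/(2l)$ of the infimum can be chosen measurably in $x$. Start at $0$ and use these choices for $\phi_l,\dots,\phi_1$ in turn, running $O\,dW$ for time $t$ at each step. The endpoint $M$ has $\mathbb E\operatorname{dist}(M,A)^2\le\delta^2$. Let $X$ be a measurably chosen nearest point of $A$. A step of length $t$ increases the conditional expected squared norm by $kt$, which gives the last identity. ∎

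For vectors $b=(b_i)_{i\in V}$ and for $x\in\mathbb R^V$, put
$$J(b)=\sum_{\{i,j\}\in E}w_{ij}|b_i-b_j|(|b_i|+|b_j|),\qquad R_\varepsilon(x)=\sqrt{\log(1/\varepsilon)}\,I(x)+\varepsilon\|x\|_{2,d}^2.$$
The function $\Lambda$ originates in the following estimate.

**Lemma 2.3 (damping).** *Let $W$ be a finite-dimensional Brownian motion. For $i\in V$, let $M_i=\int_0^\infty\langle a_i(t),dW_t\rangle$, where $a_i$ is predictable and $\mathbb E\int_0^\infty|a_i|^2dt<\infty$. Suppose that $X\in[-1,1]^V$ is random and $\mathbb E(M_i-X_i)^2\le\delta^2\le1$ for all $i$. Set*
$$\omega_i(t)=\int_0^t|a_i(u)|^2du,\qquad b_i(t)=(1-\omega_i(t))_+\,a_i(t).$$
*Then, for every $\nu\ge0$,*
$$\mathbb E\|X\|_{2,\nu}^2\le9\,\mathbb E\int_0^\infty\sum_i\nu_i|b_i|^2dt+2\delta^2\nu(V), \tag{2.4}$$
$$\mathbb E\int_0^\infty J(b)\,dt\le C\big(\mathbb ER_\varepsilon(X)+\delta e\big). \tag{2.5}$$

*Proof.* Put $m_i=\min\{\omega_i(\infty),1\}$. Then $\int|b_i|^2dt=\int_0^{m_i}(1-u)^2du\ge m_i/3$. Let $M_i'$ be the integral defining $M_i$, stopped when $\omega_i$ reaches 1. On $\{m_i<1\}$ we have $M_i'=M_i$, and on $\{m_i=1\}$ we have $X_i^2\le m_i$. Hence
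$$\mathbb EX_i^2\le2\,\mathbb E(M_i')^2+2\delta^2+\mathbb Em_i=3\,\mathbb Em_i+2\delta^2,$$
which proves (2.4).

Fix an edge $\{i,j\}$. Let $\rho\le\infty$ be the first time at which $\max\{\omega_i,\omega_j\}=1$, and set
$$D=\int_0^\rho|a_i-a_j|(|a_i|+|a_j|)\,dt.$$
Up to time $\rho$ we have $|\omega_i-\omega_j|\le D$, and so $|b_i-b_j|\le|a_i-a_j|+D|a_j|$. Also $\int_0^\rho|a_j|(|a_i|+|a_j|)\,dt\le2$. If $\rho<\infty$, then one of the two vectors, say $b_i$, vanishes after $\rho$, and $\int_\rho^\infty|b_j|^2dt\le1-\omega_j(\rho)\le D$. Therefore
$$\int_0^\infty|b_i-b_j|(|b_i|+|b_j|)\,dt\le4D. \tag{2.6}$$

Let $u_t$ be the unit vector in the direction of $a_i-a_j$, or zero if $a_i=a_j$. Define
$$Z_t=\int_0^{t\wedge\rho}(|a_i|+|a_j|)\langle u,dW\rangle.$$
The quadratic variation of $Z$ is at most $2\omega_i(\rho)+2\omega_j(\rho)\le4$. Moreover,
$$\mathbb EZ_\infty^2\le2\,\mathbb E(M_i^2+M_j^2)\le4\,\mathbb E(X_i^2+X_j^2)+8\delta^2.$$
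By the Itô isometry,
$$\mathbb ED=\mathbb E(M_i-M_j)Z_\infty\le\mathbb E|X_i-X_j||Z_\infty|+4\delta.$$

By Doob's inequality, $|Z|$ reaches 1 with probability at most $\mathbb EZ_\infty^2$. Applying the exponential martingale inequality [18] from that time on gives
$$\mathbb P(|Z_\infty|>1+y)\le2\exp(-y^2/8)\,\mathbb EZ_\infty^2\qquad(y\ge0).$$
Take $y_0=\sqrt{8\log(1/\varepsilon)}$ and integrate over $y\ge y_0$. This yields $\mathbb E(|Z_\infty|-1-y_0)_+\le6\varepsilon\,\mathbb EZ_\infty^2$. Since $|X_i-X_j|\le2$,
$$\mathbb ED\le(1+y_0)\,\mathbb E|X_i-X_j|+12\varepsilon\,\mathbb EZ_\infty^2+4\delta.$$
Combining this with (2.6) and summing over the edges proves (2.5). ∎

## 3. Partition bounds

### 3.1. Rounding

Let $\mathcal S$ be a family of vertex sets that is closed under taking subsets. Call $\nu\ge0$ *admissible* for $\mathcal S$ if $\nu(S)\le\operatorname{cut}(S)$ for all $S\in\mathcal S$. For admissible $\nu$, integration over the level sets of $f^2$ gives
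$$\|f\|_{2,\nu}^2\le\sum_{\{i,j\}\in E}w_{ij}|f_i^2-f_j^2|\qquad\text{if }\operatorname{supp}f\in\mathcal S. \tag{3.1}$$
The next lemma combines linear programming duality with the rounding of Kleinberg and Tardos [10].

**Lemma 3.1.** *If $\mathcal S$ contains all singletons, then some partition of $V$ into members of $\mathcal S$ cuts edges of total weight at most $\max\{\nu(V):\nu\text{ admissible}\}$.*

*Proof.* By duality, there are $y_S\ge0$ such that $\sum_{S\ni i}y_S\ge1$ for all $i$ and $\sum_Sy_S\operatorname{cut}(S)$ equals the maximum. Let the sets arrive at independent exponential times with rates $y_S$. Assign each vertex to the first set containing it. An edge is cut only if the first set meeting it contains exactly one endpoint. This has probability at most the sum of $y_S$ over the sets containing exactly one endpoint. The expected cut weight is therefore at most $\sum_Sy_S\operatorname{cut}(S)$. ∎

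We now extend (3.1) to vector-valued functions of arbitrary support. The proof applies the heat-trace method of [1] to an operator adapted to the vectors.

**Lemma 3.2.** *Let $U\subseteq V$ and $0<\eta<1$. Let $\nu$ be positive on $U$ and admissible for the subsets of $U$ of size at most $s$. If the vectors $b_i$ vanish outside $U$ and $\sum_i\nu_ib_ib_i^{\mathsf T}\preceq\varrho\,\mathrm{Id}$, then*
$$\sum_i\nu_i|b_i|^2\le\frac{\sqrt2}{\eta}J(b)+3\varrho\,ns^{\eta-1}.$$

*Proof.* Fix positive numbers $u_{ij}$ on the edges. For $f$ vanishing outside $U$, define
$$\mathcal E(f)=\sum_{\{i,j\}\in E}w_{ij}\Big(\frac{(f_i-f_j)^2}{2u_{ij}}+u_{ij}(f_i^2+f_j^2)\Big).$$
The expression in parentheses is at least $|f_i^2-f_j^2|$. By (3.1), $\mathcal E(f)\ge\|f\|_{2,\nu}^2$ whenever $|\operatorname{supp}f|\le s$.

Let $H$ be the self-adjoint operator of $\mathcal E$ on $L^2(U,\nu)$. Its off-diagonal entries are nonpositive and its row sums are nonnegative, so $P_t=\exp(-tH)$ is substochastic. Fix $i\in U$ and put $f=P_t\mathbf 1_{\{i\}}$. Then
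$$\|f\|_{1,\nu}\le\nu_i,\qquad\|f\|_{2,\nu}^2=\nu_iP_{2t}(i,i),\qquad\mathcal E(f)=\nu_i(HP_{2t})(i,i).$$
Let $\delta_i=s^{-1}\sum_jP_t(j,i)$. The function $(f-\delta_i)_+$ is supported on at most $s$ vertices. Truncation does not increase $\mathcal E$, so
$$\mathcal E(f)\ge\|(f-\delta_i)_+\|_{2,\nu}^2\ge\|f\|_{2,\nu}^2-2\delta_i\nu_i.$$

Divide by $\nu_i$ and sum over $i$, using $\sum_i\delta_i\le n/s$. The trace $\Theta(t)=\operatorname{tr}P_t$ then satisfies $\Theta'\le-\Theta+2n/s$. Hence $\Theta(\log s)\le3n/s$, and $H$ has at most $3ns^{\eta-1}$ eigenvalues below $\eta$.

Let $\psi$ run over orthonormal eigenfunctions for these eigenvalues. Every $f$ satisfies
$$\|f\|_{2,\nu}^2\le\eta^{-1}\mathcal E(f)+\sum_\psi\langle f,\psi\rangle_\nu^2.$$
Sum this over the coordinate functions of $b$. Each $\psi$ contributes $|\sum_i\nu_i\psi_ib_i|^2\le\varrho$. Finally, take the infimum over the $u_{ij}$. The term of each edge becomes $\sqrt2\,w_{ij}|b_i-b_j|(|b_i|^2+|b_j|^2)^{1/2}$, and the lemma follows. ∎

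**Proposition 3.3.** *Let $U,\nu,s,\eta$ be as in Lemma 3.2, and suppose that $s^{1-\eta}\ge54n/k$. Let $A\subset[-1,1]^V$ consist of vectors vanishing outside $U$, with $\gamma(A)>k$. Then some $x\in A$ satisfies*
$$\|x\|_{2,\nu}^2\le\frac C\eta R_\varepsilon(x).$$

*Proof.* Apply Lemma 2.2 in $L^2(U,\nu)$. Let $a_i(t)$ be the rows of $O_t$, with $a_i=0$ outside $U$, and define $b_i$ as in Lemma 2.3. For $t\le\tau$,
$$\sum_i\nu_ib_ib_i^{\mathsf T}\preceq\sum_i\nu_ia_ia_i^{\mathsf T}=\mathrm{Id},$$
and all $b_i$ vanish afterwards. Integrate Lemma 3.2 over $[0,\tau]$ and use (2.4) and (2.5). As $\delta\to0$,
$$\tfrac19\,\mathbb E\|X\|_{2,\nu}^2\le\frac C\eta\,\mathbb ER_\varepsilon(X)+3ns^{\eta-1}\,\mathbb E\tau+o(1).$$
Since $k\,\mathbb E\tau=\mathbb E\|X\|_{2,\nu}^2+o(1)$, the second term on the right is at most $\frac1{18}\mathbb E\|X\|_{2,\nu}^2+o(1)$. It follows that the continuous function $\frac1{18}\|x\|_{2,\nu}^2-\frac C\eta R_\varepsilon(x)$ has a nonpositive minimum on $A$. ∎

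### 3.2. Min-max values

**Theorem 3.4 (simple formulation: partition).**

(i) *Let $0<\eta<1$ and $s^{1-\eta}\ge54n/k$. If $\beta_{k+1}<\varepsilon\le1/2$, then $\Phi(s)\le C\Lambda(\varepsilon)/\eta$.*

(ii) *If $\zeta=ks\,d_{\max}/e\le1/2$, then $\beta_k\le4(\Phi(s)+\zeta)$.*

*Proof.* (i) We may assume $s<n$. Choose $A$ with $\gamma(A)>k$ on which $B<\varepsilon$, and normalize its elements so that $\|x\|_\infty=1$. Since $N(x)\le e$, (2.1) gives
$$I(x)\le\varepsilon e,\qquad\sum_id_i(1-x_i^2)\le2\varepsilon e\qquad(x\in A).$$
Let $\nu>0$ be admissible for all sets of size at most $s$. The singleton constraints give $\nu\le d$. For the vector $x$ supplied by Proposition 3.3 with $U=V$,
$$\nu(V)\le\|x\|_{2,\nu}^2+2\varepsilon e\le\frac C\eta\,\Lambda(\varepsilon)\,e.$$
Because $G$ is connected and $s<n$, small positive constant vectors are admissible. By convexity, the bound therefore extends to all admissible $\nu\ge0$. Lemma 3.1 completes the proof.

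(ii) Take a partition $S_1,\dots,S_p$ attaining $\Phi(s)$. The assumption on $\zeta$ gives $p\ge2k$. Consider the vectors $x=\sum_l\xi_l\mathbf 1_{S_l}$ such that $\xi$ lies in the $k$-skeleton of $[-1,1]^p$ and $\sum_id_ix_i=0$. They are nonconstant, have $\|x\|_\infty=1$, and form a set of genus at least $k$.

In $e-I^+(x)=\sum w_{ij}(2-|x_i+x_j|)$, edges between parts contribute at most $\Phi(s)e$. Edges inside parts with $|\xi_l|<1$ contribute at most $\zeta e$, and the other edges contribute nothing. By (2.2), $N(x)\ge(1-\zeta)e/2\ge e/4$. ∎

For the classical formulation, put $\ell=1+\lfloor\log_2(e/d_{\min})\rfloor$. This is $O(\log n)$ on unweighted graphs.

**Theorem 3.5 (classical formulation: packing).** *Let $0<\eta<1$ and $s^{1-\eta}\ge54n/k$. If $\lambda_{2k\ell}<\varepsilon\le1/2$, then there are disjoint sets, each of size at most $s$ and conductance at most $C\Lambda(\varepsilon)/\eta$, that together contain at least $k$ vertices.*

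*Proof.* Choose $A$ with $\gamma(A)\ge2k\ell$ on which $I(x)<\varepsilon\|x\|_{1,d}$. For $t>0$, let $x^t$ be the ternary vector with $x^t_i=\operatorname{sign}(x_i)$ if $|x_i|>t$ and $x^t_i=0$ otherwise. Then
$$I(x)=\int_0^\infty I(x^t)\,dt,\qquad\|x\|_{1,d}=\int_0^\infty\|x^t\|_{1,d}\,dt.$$
For $1\le l\le\ell$, let $T_l(x)$ be the set of $t$ such that
$$I(x^t)\le\varepsilon\|x^t\|_{1,d},\qquad2^{l-1}d_{\min}\le\|x^t\|_{1,d}<2^ld_{\min}.$$
For each $x\in A$, at least one of these sets has positive length.

For each nonzero ternary $y$, the length of $\{t:x^t=y\}$ is continuous in $x$. Hence the sets $A_l=\{x\in A:T_l(x)\text{ has the largest length}\}$ are compact and symmetric. They cover $A$, so one of them has genus at least $2k$. On this set, map $x$ to the average $z$ of $x^t$ over $T_l(x)$. The map is odd and continuous. The supports of the $x^t$ are nested, so $\|z\|_{2,d}^2\ge2^{l-1}d_{\min}$. Consequently $I(z)\le2\varepsilon\|z\|_{2,d}^2$. The image $A'\subset[-1,1]^V$ has genus at least $2k$.

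Suppose that the sets chosen so far cover fewer than $k$ vertices, and let $U$ be the set of remaining vertices. The elements of $A'$ supported in $U$ form a set of genus greater than $k$. Let $\varphi$ be the least conductance of a nonempty subset of $U$ of size at most $s$. If $\varphi>0$, Proposition 3.3 with $\nu=\varphi d$ gives $\varphi\le C\Lambda(\varepsilon)/\eta$. Add a minimizing set and repeat. ∎

**Example 3.6.** Join a 3-regular expander on $n/2$ vertices by one edge to an end of a path on $n/2$ vertices. Disjoint subpaths give $\lambda_k=O(k/n)$ for $k\le n/2$, while expansion gives $\Phi(n/4)=\Omega(1)$. So Theorem 3.5 cannot be strengthened to a partition.

On the same graph, any set of genus at least 2 contains a vector whose entries on the expander sum to zero. Normalize it in $\|\cdot\|_\infty$. If its absolute values on the expander sum to at least $n/4$, then $I(x)=\Omega(n)$. Otherwise $\sum_id_i(1-x_i^2)=\Omega(n)$. By (2.1), already $\beta_2=\Omega(1)$.

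**Remark 3.7.** The $\theta$-balanced formulation of [20] has denominator $N(x)$ and numerator $\theta(e\|x\|_\infty-I^+(x))+(1-\theta)(\|x\|_{1,d}-I^+(x))$. Its objective lies between $\theta B$ and $B$. For fixed $\theta\in(0,1]$, Theorem 3.4 therefore holds for its min-max values too, with a constant depending on $\theta$.

### 3.3. Local and Lipschitz iterations

We state the next result for the general information structures of [17].

**Theorem 3.8 (local iterations).** *Let $z_1,\dots,z_p$ be independent real random variables. For each vertex $i$, let $X_i\in\{-1,1\}$ have mean zero and be a function of $(z_v)_{v\in\Gamma(i)}$, where $\Gamma(i)\subseteq\{1,\dots,p\}$. Suppose that $X$ cuts at most an $\varepsilon\le1/2$ fraction of the edge weight in expectation. Then some partition of $V$ cuts at most a $C\Lambda(\varepsilon)$ fraction and satisfies $\bigcap_{i\in S}\Gamma(i)\ne\emptyset$ for each part $S$.*

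*Proof.* Let $\mathcal S$ consist of all subsets of the sets $V_v=\{i:v\in\Gamma(i)\}$. It contains the singletons, since no $X_i$ is constant. Let $\nu$ be admissible.

Realize $z_v$ as a function of $W_v(1)$, where $W$ is a $p$-dimensional Brownian motion. Apply the martingale representation theorem to $X_i$ in the filtration of $(W_v)_{v\in\Gamma(i)}$. This gives $X_i=\int_0^1\langle a_i,dW\rangle$, where the $v$-th coordinate of $a_i$ vanishes unless $i\in V_v$. The damped vectors $b_i$ have the same property.

We may therefore apply (3.1) to each coordinate of $b$. Summing and using Cauchy–Schwarz gives $\sum_i\nu_i|b_i|^2\le J(b)$ at every time. Since $\mathbb EI(X)\le\varepsilon e$, Lemma 2.3 with $\delta=0$ yields
$$\nu(V)=\mathbb E\|X\|_{2,\nu}^2\le C\,\mathbb ER_\varepsilon(X)\le C\Lambda(\varepsilon)\,e.$$
Now apply Lemma 3.1. ∎

Taking $\Gamma(i)$ to be the ball of radius $T$ about $i$ proves the upper bound in (1.4). For the lower bound, let each part copy its own fair sign from the center of a ball containing it. The order $\Lambda(\varepsilon)$ is optimal by [17, Theorem 3.4].

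Global operations can be allowed if the output depends stably on a Gaussian start. Lipschitz dependence on the input is a standard notion of stability in random optimization [8].

**Theorem 3.9 (Lipschitz iterations).** *Let $F:\mathbb R^p\to[-1,1]^V$ be $L$-Lipschitz in the Euclidean norms, and let $X=F(g)$ for a standard Gaussian vector $g$. If $\mathbb EX=0$ and $\mathbb E(e-I^+(X))\le\varepsilon e$ with $\varepsilon\le1/2$, then for every $s\ge1$,*
$$\Phi(s)\le C\Big(\Lambda(\varepsilon)+\frac{n\,d_{\max}}{e}\cdot\frac{L^2}{\sqrt s}\Big).$$

*Proof.* Take $g=W_1$. By the Clark–Ocone formula, $X_i=\int_0^1\langle a_i,dW\rangle$, where the $a_i(t)$ are the rows of $\mathbb E[\nabla F(W_1)\mid W_t]$. This matrix has norm at most $L$. If $\nu>0$ is admissible for the sets of size at most $s$, then $\nu\le d$, and so $\sum_i\nu_ib_ib_i^{\mathsf T}\preceq d_{\max}L^2\,\mathrm{Id}$. Lemma 3.2 with $\eta=1/2$, Lemma 2.3 and (2.1) give
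$$\nu(V)\le\mathbb E\|X\|_{2,\nu}^2+2\varepsilon e\le C\Lambda(\varepsilon)\,e+27\,d_{\max}L^2n/\sqrt s.$$
Conclude as in Theorem 3.4(i). ∎

## 4. Extremal graphs

To show that $\Lambda$ is optimal in Theorems 3.4 and 3.5, we need graphs in which all small sets expand, whatever their diameter. The construction has two sources. Its base is the projected flags complex of Hopkins and Ray [7], which Ebrahimnejad and Oveis Gharan [5] used to refute a conjecture of Steurer. Over each flag we place a set of truth tables. Their analysis uses the idea, found in [17], of raising one weight of a weighted majority from zero and counting the entries that change.

Fix integers $m\ge2$ and $r\ge1$, put $p=2r+m+1$, and let $q\ge8p$ be prime. Let $\mathcal F$ be the set of flags
$$v=(v_1\subset\dots\subset v_m)\quad\text{in }\mathbb F_q^p,\qquad\dim v_j=r+j,$$
with the uniform probability measure $\mu$. There are at least $q^{r^2}$ subspaces of each of these dimensions, and $|\mathcal F|\le q^{r^2+O_m(r)}$. A *$j$-panel* is a maximal set of flags that agree outside position $j$. Put $\kappa_0=(8p)^{-\binom p2}$.

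**Lemma 4.1.** *Let $g,g_1,\dots,g_m$ be nonnegative functions on $\mathcal F$. Suppose that $g_j$ is constant on $j$-panels and $\mu(\operatorname{supp}g)<\kappa_0$. Then $\mathbb E_\mu g\le3\,\mathbb E_\mu\max_j|g-g_j|$.*

*Proof.* For $S\subseteq\mathcal F$, let $S^j$ be the union of the $j$-panels meeting $S$. We first show that
$$\mu(S)<\kappa_0\quad\Longrightarrow\quad\max_j\mu(S^j)\ge2\mu(S). \tag{4.1}$$
Suppose that the conclusion fails, and lift $S$ to the set of complete flags of $\mathbb F_q^p$. Complete flags have $p-1$ types of panels, each of size $q+1$. For each type, the panels meeting the lifted set have total measure less than $2\mu(S)$.

Repeatedly empty any panel in which the current set has positive density below $1/(4p)$. Each panel is emptied at most once, so less than half of the set is removed. The remainder is nonempty and has density at least $1/(4p)$ in every panel it meets.

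Fix a flag in the remainder and a reduced word for the longest permutation of $p$ letters. The word has length $\binom p2$. Follow it, at each step replacing the indicated subspace by a different one while staying in the remainder. Each step offers at least $(q+1)/(4p)-1\ge(q+1)/(8p)$ choices. In a building, a gallery of a given reduced type is determined by its endpoints [19, Chapter 3], so different sequences of choices end at different flags. There are at most $(q+1)^{\binom p2}$ complete flags. Hence $\mu(S)\ge\kappa_0$, which proves (4.1).

Let $g_-$ and $g_+$ be the minimum and maximum of $g,g_1,\dots,g_m$. For $t>0$, the set $S=\{g_->t\}$ has measure below $\kappa_0$, and $S^j\subseteq\{g_+>t\}$ for every $j$. Integrating (4.1) over $t$ gives $\mathbb Eg_+\ge2\,\mathbb Eg_-$. Both $g_+$ and $g_-$ are within $\max_j|g-g_j|$ of $g$, and the lemma follows. ∎

Let $Y$ be the set of odd maps $y:\{\pm1\}^m\to\{\pm1\}$, and let $\Sigma=\{\sigma\in\{\pm1\}^m:\sigma_1=1\}$. Write $y^\sigma$ for $y$ with its values at $\pm\sigma$ reversed. Put $\Psi(t)=1/(1+\exp(-t))$, so that $\Psi'=\Psi(1-\Psi)$. For $a\in[0,1]^m$, let $\pi_a$ be the law on $Y$ under which the values $y(\sigma)$, $\sigma\in\Sigma$, are independent and
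$$\mathbb P(y(\sigma)=1)=\Psi(m\langle a,\sigma\rangle).$$
By symmetry, this formula holds for every $\sigma\in\{\pm1\}^m$.

Under $\mathbb E$, sample $v\sim\mu$, a uniform $a\in[0,1]^m$, and $y\sim\pi_a$. Let $\pi$ be the law of $(v,y)$. Under $\mathbb E_j$, do the same with $a$ uniform on the face $a_j=0$, and also sample $v'$ uniformly from the $j$-panel of $v$. Define edge weights on $\mathcal F\times Y$ by requiring the total variation of every function $f$ to be $I_1(f)+I_2(f)$, where
$$I_1(f)=m^{3/2}\sum_{\sigma\in\Sigma}\mathbb E\big[\Psi'(m\langle a,\sigma\rangle)\,|f(v,y)-f(v,y^\sigma)|\big],\qquad I_2(f)=\sqrt m\sum_{j=1}^m\mathbb E_j|f(v,y)-f(v',y)|.$$
The resulting graph is connected.

**Lemma 4.2.** *This graph has the following properties.*

(a) *If $S_0\subseteq\mathcal F\times Y$ and $|S_0|<\kappa_0|\mathcal F|$, then $\operatorname{cut}(S_0)\ge\sqrt m\,\pi(S_0)/3$.*

(b) *For any assignment $\xi$ of signs to the subspaces, the function $x(v,y)=y(\xi_{v_1},\dots,\xi_{v_m})$ satisfies $I_1(x)+I_2(x)\le12$.*

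(c) *The degree of $(v,y)$ is at most $16^m\pi(v,y)$.*

*Proof.* (a) Let $f=\mathbf 1_{S_0}$ and $\bar f(v,a)=\sum_y\pi_a(y)f(v,y)$. Differentiating the product measure gives
$$|\partial_{a_j}\bar f(v,a)|\le m\sum_{\sigma\in\Sigma}\Psi'(m\langle a,\sigma\rangle)\sum_y\pi_a(y)\,|f(v,y)-f(v,y^\sigma)|.$$
The right side does not depend on $j$. Let $g(v)$ and $g_j^0(v)$ be the averages of $\bar f(v,\cdot)$ over the cube and over the face $a_j=0$. Their difference is at most the average of $|\partial_{a_j}\bar f|$ over the cube. Therefore
$$\mathbb E_\mu\max_j|g-g_j^0|\le I_1(f)/\sqrt m.$$
Let $g_j$ be the average of $g_j^0$ over $j$-panels. Then $\sum_j\mathbb E_\mu|g_j^0-g_j|\le I_2(f)/\sqrt m$. Since $\mathbb E_\mu g=\pi(S_0)$ and $\mu(\operatorname{supp}g)<\kappa_0$, Lemma 4.1 proves (a).

(b) Hyperplane sections of a unit cube have volume at most $\sqrt2$ [2]. So, under $\mathbb E$ and under each $\mathbb E_j$, the density of $\langle a,\sigma\rangle$ is at most $2/\sqrt m$. As $\int\Psi'=1$, the mean of $\Psi'(m\langle a,\sigma\rangle)$ is at most $2m^{-3/2}$.

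For each $v$, only one $\sigma\in\Sigma$ contributes to $I_1(x)$, so $I_1(x)\le4$. In the $j$-th term of $I_2(x)$, the sign vectors $\sigma,\sigma'$ of $v,v'$ differ at most in coordinate $j$. If they differ, then $\sigma'\ne\pm\sigma$, so $y(\sigma)$ and $y(\sigma')$ are independent given $a$. They have the same bias because $a_j=0$. They therefore disagree with probability $2\Psi'(m\langle a,\sigma\rangle)$, which gives $I_2(x)\le8$.

(c) We have $\Psi'(m\langle a,\sigma\rangle)(\pi_a(y)+\pi_a(y^\sigma))\le\pi_a(y)$. Thus $I_1$ contributes at most $m^{3/2}2^{m-1}\pi(v,y)$ to the degree. Next, $|\partial_{a_j}\log\pi_a(y)|\le m2^{m-1}$. Hence the average of $\pi_a(y)$ over a face is at most $m2^m$ times its average over the cube, and $I_2$ contributes at most $m^{5/2}2^{m+1}\pi(v,y)$. The sum is at most $16^m\pi(v,y)$. ∎

**Theorem 4.3 (sharpness).** *For every $0<\varepsilon\le1/10$ and $0<\alpha<1$, there are $\kappa>0$ and arbitrarily large connected weighted graphs such that*
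$$\lambda_k\le\beta_k<\varepsilon\qquad\text{for all }k\le n^{1-\alpha},$$
*while every nonempty set of at most $\kappa n$ vertices has conductance at least $c\Lambda(\varepsilon)$. In particular, $\Phi(\kappa n)\ge c\Lambda(\varepsilon)$.*

*Proof.* Put $K=26/\varepsilon$ and $m=\lfloor\log_{16}K\rfloor\ge2$. In the graph above, attach a pendant vertex to each $(v,y)$ by an edge of weight $K\pi(v,y)$. Now $n=2|Y||\mathcal F|$ and $e\ge2K$. By Lemma 4.2(c), a vertex and its pendant have total degree at most $3K\pi(v,y)$.

Set $\kappa=\kappa_0/(4|Y|)$, which does not depend on $q$. Let $0<|S|\le\kappa n$, and let $S_0$ be the nonpendant part of $S$. Each pendant in $S$ is either attached to $S_0$ or incident to a cut edge. By Lemma 4.2(a),
$$\operatorname{vol}(S)\le3K\pi(S_0)+\operatorname{cut}(S)\le\frac{10K}{\sqrt m}\operatorname{cut}(S).$$
So the conductance of $S$ is at least $\sqrt m/(10K)\ge c\Lambda(\varepsilon)$.

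Next take $q>6K$ and $k=q^{r^2-1}$. Let $\xi$ range over the $k$-skeleton of the cube whose coordinates are the subspaces of dimensions $r+1,\dots,r+m$. Extend each $y$ multilinearly to $[-1,1]^m$, and assign the value
$$x(v,y)=y(\xi_{v_1},\dots,\xi_{v_m})$$
to both $(v,y)$ and its pendant. The map $\xi\mapsto x$ is odd and continuous.

At most a $1/q$ fraction of the flags contain a subspace on which $|\xi|<1$. The vertices over these flags have volume at most $3K/q$. Elsewhere, $x$ agrees with the function in Lemma 4.2(b) for any rounding of $\xi$ to signs. Hence $\|x\|_\infty=1$, $\|x\|_{1,d}\ge K$, and
$$e-I^+(x)\le12+6K/q<13.$$
The vectors $x$ with $\sum_id_ix_i=0$ form a set of genus at least $k$. On this set $N(x)\ge K/2$ by (2.2). Therefore $\beta_k<26/K=\varepsilon$.

Finally, choose $r$ large in terms of $m$ and $\alpha$, and let $q\to\infty$. Then $k\ge n^{1-\alpha}$ for all large $q$. ∎

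## 5. Conclusions

The two continuous formulations of Cheeger cut share their minimum, but their higher min-max values describe different things. At indices that are a power of $n$, small values of the classical formulation give a packing of small sets of low conductance, and small values of the simple formulation give a partition of the whole graph. In both cases the loss is $\sqrt{\log(1/\varepsilon)}$, and it is unavoidable. The same factor is the largest advantage that an unbiased local iteration from an independent random start can have over a partition into local clusters.

Three questions remain. Can the bounds of Section 3.3 be extended to iterations with a global sort and a spectral start, such as SIP itself? What is the correct dependence on $\theta$ in Remark 3.7 as $\theta\to0$? What replaces $\Lambda$ for balanced cuts whose vertex weights are unrelated to the degrees?
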